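\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\title{On Pseudospectral Identifiability for Rank-$1$ Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of random rank-$1$ perturbations are a popular substitute for the pseudospectra of a matrix. Their distribution is invariant under unitary similarity. We study the converse question: how much of the matrix does this distribution determine? First, we derive an exact formula for the potential of the limiting scatter plot. It implies that two scatter plots agree at all perturbation levels exactly when the matrices have super-identical pseudospectra, and that one level suffices if one matrix is nonderogatory. Next, we keep the eigenvalues of each sample together. For every matrix, their joint law at any single level is equivalent to the singular values of all polynomials of the matrix. It therefore determines norm behavior, which pseudospectra do not. Our main theorem states that this law determines every nonderogatory matrix up to unitary similarity and the transposition of a direct summand, with no genericity assumption. Finally, we show that the nonderogatory hypothesis can be dropped in dimension at most $4$ but not in dimension $5$, and that in dimension $7$ a continuum of inequivalent irreducible matrices shares one law.
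\end{abstract}

\section{Introduction}

The spectrum of a nonnormal matrix $A$ says little about quantities such as $\|A^k\|$ or $\|e^{tA}\|$, which govern transient growth in dynamical systems and the convergence of iterative methods. Pseudospectra give better information by recording where the eigenvalues can move under perturbations of a given size \citep{TE}. A cheap way to picture them is to draw perturbations at random and plot the resulting eigenvalues. Perturbations of rank one are especially convenient \citep{Riedel,TE}.\footnote{Throughout, $A,B\in\C^{d\times d}$, with $d\ge2$ unless stated otherwise. We write $\dagger$ for the conjugate transpose, $\top$ for the transpose, $\|\cdot\|$ for the spectral norm, $\sigma(A)$ for the spectrum, $\chi_A(z)=\det(zI-A)$, and $A\cong B$ for unitary similarity.}
\begin{tcolorbox}
\textbf{Rank-1 sampling at level $\epsilon>0$.} Normalize two independent standard complex normal vectors to obtain unit vectors $u,v\in\C^d$, and return the $d$ eigenvalues of $A+\epsilon uv^\dagger$.
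\end{tcolorbox}
\noindent \citet{GS} studied where these eigenvalues concentrate when $A$ is normal, a Jordan block, or an upper triangular Toeplitz matrix. We consider the inverse problem of recovering $A$ from the distribution of the output. Their concentration estimates are not used here.

\subsection{Rank-1 sampling: the converse of unitary invariance}

The analysis of \citet{GS} starts from the fact that unitarily similar matrices produce identically distributed samples. It is natural to ask which other pairs of matrices do so. The answer depends on how the samples are recorded.

The usual practice is to overlay all samples in one picture. As their number grows, this \emph{scatter plot} converges to the mean counting measure
\[
\rho_{A,\epsilon}=\E\sum_{j=1}^d\delta_{\lambda_j(A+\epsilon uv^\dagger)}.
\]
Alternatively, one can remember which eigenvalues came from the same sample. The limiting object is then the \emph{sampling law} $\cL_{A,\epsilon}$, the distribution of the spectrum of $A+\epsilon uv^\dagger$ as a multiset. We determine the information carried by each of these exact distributions.

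\subsection{What pseudospectra and norms determine}

Pseudospectra do not determine the norms $\|f(A)\|$ of polynomials of $A$ \citep{GT}. \citet{FR} therefore considered the following stronger relation: $A$ and $B$ have \emph{super-identical pseudospectra} if $zI-A$ and $zI-B$ have the same singular values for every $z\in\C$. For $d\le3$ this forces $B\cong A$ or $B\cong A^\top$. For $d=4$ it does not determine $\|A^2\|$. Indeed, for $\alpha,\beta\in(0,\pi/4]$ let
\begin{equation}\label{eq:FR}
A_{\alpha,\beta}=\begin{pmatrix}0&\sec\alpha&0&1\\0&0&\sec\beta\csc\beta&0\\0&0&0&\csc\alpha\\0&0&0&0\end{pmatrix}.
\end{equation}
Then $A_{\alpha,\beta}$ and $A_{\beta,\alpha}$ have super-identical pseudospectra, while the norms of their squares have ratio $\cos\alpha/\cos\beta$ \citep[see][Proposition 5.1]{RW}. Our results show that, for $\alpha\ne\beta$, this pair has the same scatter plot at every level and different sampling laws at every level.

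Criteria for unitary similarity typically use more than scalar polynomials of $A$. \citet{Specht} uses the traces of all words in $A$ and $A^\dagger$, and \citet{Arveson} uses polynomials with matrix coefficients. \citet{FGS} and \citet{FFGSS} treat upper triangular matrices that have one Jordan block or are in general position, using norms of polynomials of all leading principal submatrices. \citet{FGS} also show that the norms $\|f(A)\|$ alone identify an upper triangular Toeplitz matrix with nonzero first superdiagonal. The sampling law leads to a criterion that involves no submatrices and covers every nonderogatory matrix.

\subsection{A key observation: both corner perturbations are available}

We shall see that the sampling law is equivalent to the function
\begin{equation}\label{eq:P}
P_A(f,g)=\det M_A(f,g),\qquad M_A(f,g)=f(A)+g(A^\dagger),
\end{equation}
of two polynomials $f$ and $g$. For the nilpotent Jordan block $J$, \citet{GS} emphasize the perturbation in the bottom-left corner. This corner is the matrix $(J^\dagger)^{d-1}$, and the top-right corner is $J^{d-1}$. Both can therefore be varied within \eqref{eq:P}.

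The same holds for every nonderogatory matrix. If $r$ and $\ell$ are right and left eigenvectors for one eigenvalue, then $r\ell^\dagger$ is a polynomial in $A$ and $\ell r^\dagger$ is a polynomial in $A^\dagger$. Varying these two corners reveals the product $P_{A'}P_{A''}$, where $A'$ and $A''$ are the compressions of $A$ to $\ell^\perp$ and $r^\perp$. Transposition exchanges the two factors. We prove that an irreducible $A$ is determined once they are told apart.

The product $P_{A'}P_{A''}$ is a Rayleigh difference of $P_A$. The idea of factoring such differences comes from work on determinantal representations and principal minors \citep{AV,AlA}. There is also a direct link. If $A$ has distinct eigenvalues and $G$ is the Gram matrix of its eigenvectors, then $P_A$ encodes the principal minors of $\left(\begin{smallmatrix}0&G\\G^{-1}&0\end{smallmatrix}\right)$, so that case can also be approached through the theorem of \citet{Loewy}; see \citet{CGGR} for the general classification. This reduction requires a basis of eigenvectors. Our proof does not use it, and it allows Jordan blocks of any size.

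\subsection{Overview of contributions and organization}

\begin{itemize}
\item[(\textbf{I})] We compute the logarithmic potential of $\rho_{A,\epsilon}$ for every matrix (Theorem~\ref{thm:potential}). Scatter plots agree at all levels if and only if the pseudospectra are super-identical. If $A$ is nonderogatory, agreement at any one level suffices (Theorem~\ref{thm:scatter}).
\item[(\textbf{II})] For every matrix and every $\epsilon>0$, the law $\cL_{A,\epsilon}$ is equivalent to the singular values of all the matrices $f(A)$ (Theorem~\ref{thm:law}).
\item[(\textbf{III})] If $A$ is nonderogatory, these data determine $A$ up to unitary similarity and the transposition of a direct summand (Theorem~\ref{thm:main}). The conclusion holds for all matrices when $d\le4$, and it fails for some derogatory matrices when $d=5$ (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:scatter} treats the scatter plot and Section~\ref{sec:law} the sampling law. Section~\ref{sec:rigid} proves the main theorem, independently of Section~\ref{sec:scatter}. Section~\ref{sec:app} gives applications and counterexamples, and Section~\ref{sec:end} lists open questions.

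\section{Preliminaries}\label{sec:prelim}

\subsection{Matrix classes}

A matrix is \emph{reducible} if it is unitarily similar to a direct sum of two smaller matrices, and \emph{irreducible} otherwise. It is \emph{nonderogatory} if each eigenspace is one-dimensional, or equivalently if its minimal and characteristic polynomials coincide. In that case we choose, for each eigenvalue $\lambda$, unit vectors with $Ar_\lambda=\lambda r_\lambda$ and $\ell_\lambda^\dagger A=\lambda\ell_\lambda^\dagger$. The following facts are standard consequences of the Jordan form.

\begin{lemma}[Nonderogatory Matrices]\label{lem:nonderog}
Let $A$ be nonderogatory.
\begin{itemize}
\item[(1)] $A$ has finitely many invariant subspaces. The invariant hyperplanes are the spaces $\ell_\lambda^\perp$, and every proper invariant subspace lies in one of them.
\item[(2)] The compressions of $A$ to an invariant subspace and to its orthogonal complement are nonderogatory. Complementary direct summands of $A$ have disjoint spectra, so the projections onto them are polynomials in $A$.
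\item[(3)] Let $\psi_\lambda(z)=\chi_A(z)/(z-\lambda)$. With a suitable choice of phases, which we always make,
\[
\adj(\lambda I-A)=\psi_\lambda(A)=c_\lambda\, r_\lambda\ell_\lambda^\dagger,\qquad c_\lambda=\|\psi_\lambda(A)\|>0 .
\]
\end{itemize}
\end{lemma}

\subsection{Tools from analysis and algebra}

\begin{lemma}[Rellich's Theorem, Section II.6 in \citet{Kato}]\label{lem:rellich}
The eigenvalues of a Hermitian matrix that depends polynomially on $\tau\in\mathbb R$ can be listed, with multiplicity, as real-analytic functions of $\tau$.
\end{lemma}

\begin{lemma}[Hermite--Genocchi Formula, \citet{deBoor}]\label{lem:HG}
Let $(w_1,\dots,w_d)$ be uniform on the simplex $\{w_j\ge0,\ \sum w_j=1\}$. If $\varphi$ is of class $C^{d-1}$, its divided difference satisfies
$(d-1)!\,\varphi[x_1,\dots,x_d]=\E\,\varphi^{(d-1)}\big(\sum_j w_jx_j\big)$.
\end{lemma}

We also use elementary dimension theory for complex algebraic sets. In particular, every component of the zero set of a nonconstant polynomial has codimension one. Hence a rational function that is regular outside a set of codimension two is a polynomial.

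\subsection{A probabilistic identity}

\begin{lemma}\label{lem:bilinear}
Let $G\in\C^{d\times d}$ have singular values $s_1,\dots,s_d$. Then $v^\dagger Gu$ has the law of $e^{i\theta}(\beta\sum_jw_js_j^2)^{1/2}$, where $\theta,\beta,w$ are independent, $\theta$ is uniform on $[0,2\pi]$, $\mathbf{Pr}(\beta>y)=(1-y)^{d-1}$ for $y\in[0,1]$, and $w$ is uniform on the simplex. This law determines $s_1,\dots,s_d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bilinear}]
By unitary invariance, we may take $G$ diagonal. Given $u$, the variable $v^\dagger Gu$ has the law of $\|Gu\|v_1$. The squared moduli of the coordinates of a uniform unit vector are uniform on the simplex, and this gives the first claim. The moments of that distribution yield
\[
\E|v^\dagger Gu|^{2k}=\binom{d+k-1}{k}^{-2}h_k(s_1^2,\dots,s_d^2),
\]
where $h_k$ is the complete homogeneous symmetric polynomial. Since $\sum_kh_k\tau^k=\prod_j(1-\tau s_j^2)^{-1}$, the second claim follows.
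\end{proof}

\section{Identifiability from the scatter plot}\label{sec:scatter}

\subsection{An exact formula for the potential}

As usual for zeros of random polynomials \citep{EK}, we work with the potential
\[
U_{A,\epsilon}(z)=\int\log|z-\zeta|^2\,d\rho_{A,\epsilon}(\zeta)=\E\log|\det(zI-A-\epsilon uv^\dagger)|^2,
\]
whose distributional Laplacian is $4\pi\rho_{A,\epsilon}$. Averages over the simplex enter in the same way as for the numerical shadow, the law of $u^\dagger Au$ \citep{Dunkl}. Put $n=d-1$ and
\[
D_A(t,z)=\det\big((zI-A)^\dagger(zI-A)-tI\big),\qquad
F(x)=\int_1^x\frac{(x-y)^n(y-1)^n}{y^{n+1}}\,dy\quad(x>0).
\]
The function $F$ vanishes only at $x=1$, where its zero has exact order $2d-1$. A rescaling of $y$ and an expansion of the integrand give, respectively,
\begin{equation}\label{eq:F}
F(1/x)=-x^{-n}F(x),\qquad F(x)=p(x)\log x+q(x),
\end{equation}
where $p(x)=\sum_{k=0}^n\binom nk^2x^k$ and $q$ is a polynomial.

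\begin{theorem}[Potential of the Scatter Plot]\label{thm:potential}
For every $A$, every $\epsilon>0$ and every $z\notin\sigma(A)$,
\begin{equation}\label{eq:potential}
U_{A,\epsilon}(z)=\log|\chi_A(z)|^2+|\chi_A(z)|^2\sum_{0<\xi<\epsilon^2}\Res_{t=\xi}\frac{F(t/\epsilon^2)}{t\,D_A(t,z)}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
The matrix determinant lemma gives
\begin{equation}\label{eq:mdl}
\det(zI-A-\epsilon uv^\dagger)=\chi_A(z)\big(1-\epsilon v^\dagger(zI-A)^{-1}u\big).
\end{equation}
Let $t_1,\dots,t_d$ be the roots of $D_A(\cdot,z)$ and put $x_j=\epsilon^2/t_j$. Apply Lemma~\ref{lem:bilinear} and average over $\theta$ by Jensen's formula. With $\log_+=\max(\log,0)$, we obtain
\begin{equation}\label{eq:logplus}
U_{A,\epsilon}(z)-\log|\chi_A(z)|^2=\E\log_+\Big(\beta\sum_jw_jx_j\Big).
\end{equation}
Let $F_+$ equal $F$ on $[1,\infty)$ and $0$ elsewhere. It is of class $C^{2n}$. For $x\ge1$,
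\[
\E\log_+(\beta x)=\int_1^x\Big(1-\frac yx\Big)^n\frac{dy}y=\int_1^x\Big(1-\frac1y\Big)^n\frac{dy}y=\frac{F_+^{(n)}(x)}{n!},
\]
and both ends vanish for $x\le1$. By Lemma~\ref{lem:HG}, the right side of \eqref{eq:logplus} is
\[
F_+[x_1,\dots,x_d]=\sum_{x_0>1}\Res_{x=x_0}\frac{F(x)}{\prod_j(x-x_j)}.
\]
Now substitute $x=\epsilon^2/t$. By \eqref{eq:F} and $\prod_jt_j=|\chi_A(z)|^2$, the differential $F(x)\,dx/\prod_j(x-x_j)$ becomes $|\chi_A(z)|^2F(t/\epsilon^2)\,dt/(tD_A(t,z))$.
\end{proof}

\subsection{Recovering the singular values}

Formula \eqref{eq:potential} mixes $d$ singular values into one function. We separate them by examining the places where a singular value crosses the level $\epsilon$.

\begin{lemma}\label{lem:double}
If $A$ is nonderogatory and $\epsilon>0$, then $\epsilon$ is a multiple singular value of $zI-A$ for only finitely many $z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
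The pairs $(z,w)\in\C^2$ for which $(wI-A^\dagger)(zI-A)-\epsilon^2I$ has nullity at least two form an algebraic set. If it is infinite, it is unbounded. Suppose that $w\to\infty$ along a sequence in this set. Then $zI-A-\epsilon^2(wI-A^\dagger)^{-1}$ has nullity at least two. Thus $z$ stays bounded, and any limit point $\lambda$ satisfies $\dim\ker(\lambda I-A)\ge2$, a contradiction. If $z\to\infty$, the same argument applies to $A^\dagger$.
\end{proof}

\begin{theorem}[Identifiability from the Scatter Plot]\label{thm:scatter}
If $A$ and $B$ have super-identical pseudospectra, then $\rho_{A,\epsilon}=\rho_{B,\epsilon}$ for every $\epsilon>0$. If they do not, then this equality holds
\begin{itemize}
\item[(1)] for at most finitely many $\epsilon>0$, and
\item[(2)] for no $\epsilon>0$ when $A$ is nonderogatory.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scatter}]
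The first claim follows from \eqref{eq:potential}. Suppose that $D_A\ne D_B$ and that $\rho_{A,\epsilon}=\rho_{B,\epsilon}$ for some $\epsilon$. For large $|z|$ the sum in \eqref{eq:potential} is empty, so $\chi_A=\chi_B=:\chi$. Write
\[
\frac1{D_A}-\frac1{D_B}=\frac NQ
\]
in lowest terms in $\mathbb R[t,\Re z,\Im z]$, with $Q$ monic in $t$. Then $Q$ divides $D_AD_B$ and has positive degree in $t$. With $G(t)=F(t/\epsilon^2)/t$, Theorem~\ref{thm:potential} gives
\begin{equation}\label{eq:res}
\sum_{0<\xi<\epsilon^2}\Res_{t=\xi}\frac{G(t)N(t,z)}{Q(t,z)}=0\qquad(z\notin\sigma(A)).
\end{equation}
The roots of $Q(\cdot,z)$ are nonnegative and tend to infinity with $|z|$. Hence $Q(0,z)$ is a nonconstant divisor of $|\chi(z)|^4$. The irreducible real factors of the latter are the polynomials $|z-\lambda|^2$, so $Q(0,\lambda)=0$ for some eigenvalue $\lambda$.

Let $\Theta(z)$ be the resultant of $N$ and $Q$ times the discriminant of the squarefree part of $Q$, both taken in $t$. This is a nonzero polynomial in $\Re z,\Im z$. Where $\Theta\neq0$, the roots of $Q$ are locally analytic, have constant multiplicities, and are not roots of $N$. Choose a line $z(\tau)=\lambda+\omega\tau$, $|\omega|=1$, on which $\Theta\not\equiv0$; this excludes finitely many $\omega$. Let $\xi(\tau)$ be the smallest root of $Q(\cdot,z(\tau))$. Since $\xi(0)=0$, the number
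\[
\tau_0=\sup\{\tau\ge0:\xi(\tau)<\epsilon^2\}
\]
is positive and finite, and $\xi(\tau_0)=\epsilon^2$.

\begin{itemize}
\item[(1)] \textbf{Arbitrary matrices.} The line was chosen independently of $\epsilon$, and $\Theta$ has finitely many zeros on it. It therefore suffices to show that $\Theta(z(\tau_0))=0$. Suppose not. Near $\tau_0$, all other roots of $Q$ exceed $\epsilon^2$, and the polar part of $N/Q$ at $\xi$ is $\sum_{j=1}^kc_j(\tau)(t-\xi)^{-j}$. Here $k\le d$, the $c_j$ are continuous, and $c_k(\tau_0)\ne0$. Let $\tau\to\tau_0$ through points with $\xi(\tau)<\epsilon^2$. Since $G$ has a zero of exact order $2d-1$ at $\epsilon^2$, the left side of \eqref{eq:res} equals
\[
\sum_{j=1}^kc_j(\tau)\frac{G^{(j-1)}(\xi)}{(j-1)!}=(c+o(1))(\xi-\epsilon^2)^{2d-k},\qquad c\ne0 .
\]
This contradicts \eqref{eq:res}.

\item[(2)] \textbf{Nonderogatory matrices.} Since $\E\log(\beta w_1)$ is finite, the right side of \eqref{eq:logplus} differs from $\log_+\|\epsilon(zI-A)^{-1}\|^2$ by a bounded amount. Thus the resolvents of $A$ and $B$ have poles of the same orders, and $B$ is nonderogatory too. By Lemma~\ref{lem:double}, we can choose $\omega$ so that $\epsilon^2$ is at most a simple root of $D_A$, and of $D_B$, at every $z(\tau)$ with $\tau\ne0$.

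List the roots of $D_A$ and $D_B$ along the line as analytic branches, using Lemma~\ref{lem:rellich}. Take an interval $(\tau_0-\eta,\tau_0)$ on which $\Theta\chi\ne0$. If it is short enough, each branch is everywhere or nowhere a root of $Q$, each is everywhere or nowhere below $\epsilon^2$, and distinct branches do not meet. At least one branch contributes to \eqref{eq:res}, and every contributing branch equals $\epsilon^2$ at $\tau_0$. So there are one or two such branches. They are simple poles of $N/Q$, with nonzero residues that are algebraic in $\tau$.

A single branch is impossible, because $G$ has no zero in $(0,\epsilon^2)$. For two distinct branches $\xi_1,\xi_2$, equations \eqref{eq:F} and \eqref{eq:res} give
\[
a_1\log\xi_1+a_2\log\xi_2=b,
\]
where $a_1,a_2,b$ are algebraic in $\tau$ and $a_1a_2\not\equiv0$. These functions, together with $\xi_1,\xi_2$, are meromorphic on one compact Riemann surface over the $\tau$-sphere. Continuing the identity around any point $\zeta$ of this surface gives the identity of functions
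\[
a_1\operatorname{ord}_\zeta\xi_1+a_2\operatorname{ord}_\zeta\xi_2\equiv0 .
\]
Each $\xi_j$ is an eigenvalue of a matrix polynomial $\tau^2I+O(\tau)$, so $\xi_j/\tau^2\to1$ at every point above $\tau=\infty$. Taking such a point gives $a_1=-a_2$. Hence $\xi_1/\xi_2$ has no zeros or poles. It is constant and equals $1$ at infinity, which contradicts $\xi_1\ne\xi_2$.\qedhere
\end{itemize}
\end{proof}

Thus the scatter plot of a nonderogatory matrix at one level determines its pseudospectra at all levels. By \eqref{eq:FR}, even the scatter plots at all levels do not determine $\|A^2\|$.

\section{Identifiability from the sampling law}\label{sec:law}

We regard $P_A$ in \eqref{eq:P} as a homogeneous polynomial of degree $d$ on the space $\C^{2d}$ of pairs $(f,g)$ of polynomials of degree less than $d$. Let $\bar f$ denote $f$ with conjugated coefficients. At the \emph{Hermitian points} $(f,\bar f)$, the matrix $M_A$ is Hermitian. These points are a real form of $\C^{2d}$, so a polynomial that vanishes on a nonempty open subset of them vanishes identically.

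\begin{theorem}[Information in the Sampling Law]\label{thm:law}
For arbitrary $A$ and $B$, the following are equivalent:
\begin{itemize}
\item[(1)] $\cL_{A,\epsilon}=\cL_{B,\epsilon}$ for some $\epsilon>0$;
\item[(2)] $\cL_{A,\epsilon}=\cL_{B,\epsilon}$ for every $\epsilon>0$;
\item[(3)] $f(A)$ and $f(B)$ have the same singular values for every polynomial $f$;
\item[(4)] $P_A=P_B$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Each condition implies $\chi_A=\chi_B$. For (1) and (2), take the expectation of \eqref{eq:mdl}. For (3), multiply the singular values of $zI-A$. For (4), take $g=0$ and $f$ linear. We may therefore assume a common characteristic polynomial $\chi$.

Expanding \eqref{eq:mdl} at infinity shows that, given $\chi$ and $\epsilon$, the sampled spectrum and the sequence $(v^\dagger A^ku)_{k\ge0}$ determine each other. By the Cram\'er--Wold theorem, the law of this sequence is equivalent to the laws of all its finite linear combinations $v^\dagger f(A)u$. Lemma~\ref{lem:bilinear} now shows that (1), (2) and (3) are equivalent.

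Condition (3) holds if and only if the polynomial $\det(I+f(A)g(A^\dagger))$ is the same for $A$ and $B$. For one direction use the Hermitian points, and for the other take $g=\tau\bar f$ with $\tau\in\C$. If $f\tilde f\equiv1\pmod\chi$, then
\[
P_A(f,g)=\det f(A)\,\det\big(I+\tilde f(A)g(A^\dagger)\big),
\]
and $\det f(A)=\det f(B)\neq0$. The polynomials that are invertible modulo $\chi$ are dense, so (3) and (4) are equivalent.
\end{proof}

In particular, the sampling law at one level determines $\|A^k\|$ and $\|e^{tA}\|$ for all $k$ and $t$, in every unitarily invariant norm.

\section{Rigidity for nonderogatory matrices}\label{sec:rigid}

We have $P_{A^\top}=P_A$ and $P_{C_1\oplus C_2}=P_{C_1}P_{C_2}$, so transposing a direct summand preserves the sampling law. For nonderogatory matrices there is no other ambiguity.

\begin{theorem}[Rigidity of Rank-1 Sampling]\label{thm:main}
Let $A$ be nonderogatory, let $B$ be arbitrary, and let $\epsilon>0$. The following are equivalent:
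\begin{itemize}
\item[(1)] $\cL_{A,\epsilon}=\cL_{B,\epsilon}$;
\item[(2)] $f(A)$ and $f(B)$ have the same singular values for every polynomial $f$;
\item[(3)] $A\cong C_1\oplus C_2$ and $B\cong C_1\oplus C_2^\top$ for some square matrices $C_1,C_2$, one of which may be absent.
\end{itemize}
In particular, if $A$ is also irreducible, then (1) holds if and only if $B\cong A$ or $B\cong A^\top$.
\end{theorem}

Throughout this section, $A$ is nonderogatory. If $P_A=P_B$, then Theorem~\ref{thm:law} shows that $A$ and $B$ have the same minimal polynomial, so $B$ is nonderogatory. An idempotent of norm at most one is an orthogonal projection. Therefore $e(A)$ is an orthogonal projection if and only if $e(B)$ is one, and then their ranks agree. By Lemma~\ref{lem:nonderog}(2), $B$ is irreducible if and only if $A$ is.

For a smaller matrix $C$ with $\chi_C\mid\chi_A$, we also regard $P_C$ as a polynomial on $\C^{2d}$. This amounts to composing it with a surjective linear map, which affects neither identities nor irreducibility. All these polynomials equal $1$ at $(f,g)=(1,0)$.

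\subsection{The corner identity and a dimension count}

Let $A'_\lambda$ and $A''_\lambda$ be the compressions of $A$ to $\ell_\lambda^\perp$ and $r_\lambda^\perp$. These hyperplanes are invariant under $A$ and $A^\dagger$ respectively, so compression commutes with forming $M_A$. Cramer's rule gives
\begin{equation}\label{eq:cramer}
P_{A'_\lambda}=\ell_\lambda^\dagger\adj(M_A)\ell_\lambda,\qquad P_{A''_\lambda}=r_\lambda^\dagger\adj(M_A)r_\lambda .
\end{equation}
Transposition exchanges the two compressions, in the sense that $(A^\top)'_\lambda\cong(A''_\lambda)^\top$.

\begin{lemma}[Corner Identity]\label{lem:corner}
If $P_A=P_B$ and $\lambda\in\sigma(A)$, then the three polynomials
\[
\ell_\lambda^\dagger\adj(M_A)r_\lambda,\qquad r_\lambda^\dagger\adj(M_A)\ell_\lambda,\qquad P_{A'_\lambda}P_{A''_\lambda}
\]
coincide with their counterparts for $B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
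We drop the subscript $\lambda$. By Theorem~\ref{thm:law}, the constant $c$ of Lemma~\ref{lem:nonderog}(3) is the same for both matrices. Replacing $(f,g)$ by $(f+\tau_1\psi/c,\ g+\tau_2\bar\psi/c)$ adds $\tau_1r\ell^\dagger+\tau_2\ell r^\dagger$ to $M=M_A$. This multiplies $P_A$ by
\[
(1+\tau_1\ell^\dagger M^{-1}r)(1+\tau_2r^\dagger M^{-1}\ell)-\tau_1\tau_2(\ell^\dagger M^{-1}\ell)(r^\dagger M^{-1}r).
\]
Compare the coefficients of $\tau_1$, $\tau_2$ and $\tau_1\tau_2$, and use \eqref{eq:cramer}.
\end{proof}

For a vector $x\ne0$, put $\cM(x)=\C[A]x$, $\cN(x)=\C[A^\dagger]x$, and
\[
\delta(x)=\dim\big(\cM(x)+\cN(x)\big)-\dim\big(\cM(x)\cap\cN(x)\big).
\]

\begin{lemma}\label{lem:count}
For fixed $y\in\C^d$ and $k\ge0$, the set $\{(f,g,x):x\ne0,\ M_A(f,g)x=y,\ \delta(x)\ge k\}$ has dimension at most $2d-k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By Lemma~\ref{lem:nonderog}(1), the pair $(\cM(x),\cN(x))$ takes finitely many values $(\cM,\cN)$. For each of them, $x$ ranges over a Zariski open subset of $\cM\cap\cN$. For each such $x$, the linear map $(f,g)\mapsto M_Ax$ has image $\cM+\cN$. Its fiber over $y$ is therefore empty or of dimension $2d-\dim(\cM+\cN)$.
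\end{proof}

\begin{lemma}\label{lem:irred}
If $A$ is irreducible, then $P_A$ is an irreducible polynomial, and $y^\dagger\adj(M_A)x\not\equiv0$ for all fixed nonzero $x,y\in\C^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:irred}]
The statement is trivial for matrices of size one, so let $d\ge2$. The hypersurface $\{P_A=0\}$ is the projection of $\{(f,g,x):x\ne0,\ M_Ax=0\}$. The part with $\delta(x)\ge1$ has dimension at most $2d-1$ and is invariant under scaling of $x$. Its projection thus has dimension at most $2d-2$. If $\delta(x)=0$, then $\cM(x)=\cN(x)$ reduces $A$ and hence equals $\C^d$. This part is a vector bundle over a Zariski open subset of $\C^d$, so it is irreducible. Consequently the hypersurface has one component, and $P_A$ is a power of an irreducible polynomial. At $M_A=\lambda I-A$ we have $P_A=0$, while the derivative in the direction $\ell_\lambda r_\lambda^\dagger$ is $c_\lambda\ne0$. The exponent is therefore one.

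Where $P_A=0$, the matrix $K=\adj(M_A)$ has rank at most one, so $(x^\dagger Kx)(y^\dagger Ky)=(x^\dagger Ky)(y^\dagger Kx)$. If $y^\dagger Kx\equiv0$, then $P_A$ divides $x^\dagger Kx$ or $y^\dagger Ky$. This is impossible, since these polynomials have degree $d-1$ and are nonzero at $M_A=I$.
\end{proof}

\subsection{Matrices without a hinge}

\begin{defn}[Hinge]
An eigenvalue $\mu$ of an irreducible nonderogatory matrix $A$ is a \emph{hinge} if $A'_\mu$ or $A''_\mu$ is reducible.
\end{defn}

\begin{lemma}\label{lem:nohinge}
Let $A$ be irreducible and have no hinge. If $P_A=P_B$ and $P_{A'_\lambda}=P_{B'_\lambda}$ for some eigenvalue $\lambda$, then $A\cong B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nohinge}]
We construct an intertwiner that depends rationally on $(f,g)$, and then show that it is constant and unitary.

\medskip\noindent\textbf{Step 1: The intertwiner.} Let $V_A=(r_\lambda,\ell_\lambda)\in\C^{d\times2}$, and put
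\[
x_A=\adj(M_A)r_\lambda,\qquad Y_A=V_A^\dagger\adj(M_A),\qquad K_A=(x_A,Ax_A,\dots,A^{d-1}x_A).
\]
Define the same objects for $B$. By Lemma~\ref{lem:corner}, \eqref{eq:cramer} and the hypothesis,
\[
V_A^\dagger M_A^{-1}V_A=V_B^\dagger M_B^{-1}V_B .
\]
Differentiate with respect to the coefficient of $z^j$ in $f$, multiply by $P_A^2$, and take the first column. This gives $Y_AA^jx_A=Y_BB^jx_B$ for $j<d$, that is, $Y_AK_A=Y_BK_B$.

By Lemma~\ref{lem:irred}, $\ell_\mu^\dagger x_A\not\equiv0$ for every eigenvalue $\mu$. Hence $x_A$ is a cyclic vector for generic $(f,g)$, and so is $x_B$. Both $K_A^{-1}AK_A$ and $K_B^{-1}BK_B$ are then the companion matrix of $\chi_A$. The rational matrix $T=K_AK_B^{-1}$ is homogeneous of degree zero and satisfies
\begin{equation}\label{eq:T}
AT=TB,\qquad Tx_B=x_A,\qquad Y_AA^jT=Y_BB^j\quad(j\ge0).
\end{equation}

\medskip\noindent\textbf{Step 2: $T$ is constant.} The last equations in \eqref{eq:T} show that $T$ is regular wherever the matrices $Y_AA^j$ have no common kernel. Their common kernel is invariant under $A$, so it contains some $r_\mu$ if it is nonzero. Thus $T$ is regular outside the sets
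\[
Z_\mu=\{(f,g):V_A^\dagger\adj(M_A)r_\mu=0\},\qquad\mu\in\sigma(A).
\]
We claim that each $Z_\mu$ has codimension at least two. Its defining polynomials are nonzero and have degree $d-1$, whereas $P_A$ is irreducible of degree $d$. This proves the claim for $Z_\mu\cap\{P_A=0\}$.

At any other point of $Z_\mu$, the vector $x=M_A^{-1}r_\mu$ is nonzero and orthogonal to $r_\lambda$ and $\ell_\lambda$. Hence $\cM=\cM(x)\subset\ell_\lambda^\perp$ and $\cN=\cN(x)\subset r_\lambda^\perp$ are nonzero proper subspaces. Irreducibility excludes $\delta(x)=0$. If $\delta(x)=1$, one of these subspaces is a hyperplane in the other. When $\cM\subset\cN$, the space $\cM\oplus\cN^\perp$ is an invariant hyperplane of $A$ and an orthogonal sum of two nonzero invariant subspaces. Then some $A'_\nu$ is reducible. When $\cN\subset\cM$, the same argument for $A^\dagger$ shows that some $A''_\nu$ is reducible. As there is no hinge, $\delta(x)\ge2$. Lemma~\ref{lem:count} with $y=r_\mu$ now proves the claim.

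It follows that $T$ is a polynomial. Being homogeneous of degree zero, it is constant.

\medskip\noindent\textbf{Step 3: $T$ is unitary.} At a Hermitian point, the first rows of $Y_A$ and $Y_B$ are $x_A^\dagger$ and $x_B^\dagger$. By \eqref{eq:T},
\[
x_B^\dagger=x_A^\dagger T=x_B^\dagger T^\dagger T .
\]
By Lemma~\ref{lem:irred} for $B$, the values of $x_B$ at Hermitian points span $\C^d$. Therefore $T^\dagger T=I$.
\end{proof}

\subsection{Matrices with a hinge}

Let $A$ be irreducible and let $A'_\mu$ be reducible. In an orthogonal decomposition $\C^d=\cM_1\oplus\cM_2\oplus\C h$, with $h=\ell_\mu$ and $\cM_1,\cM_2\ne0$, we can write
\begin{equation}\label{eq:hinge}
A=\begin{pmatrix}A_1&0&a_1\\0&A_2&a_2\\0&0&\mu\end{pmatrix},\qquad\text{and we put}\quad
\hat A_i=\begin{pmatrix}A_i&a_i\\0&\mu\end{pmatrix}.
\end{equation}
The matrices $\hat A_i$ are nonderogatory, and $A_1,A_2$ have disjoint spectra. Each $\hat A_i$ is also irreducible. Otherwise its left eigenvector $h$ would lie in one of two summands. The other summand would be a subspace of $\cM_i$ that reduces $A_i$ and is orthogonal to $a_i$, so it would reduce $A$. In particular, $a_i\ne0$.

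Write $f=f(\mu)+(z-\mu)f^\flat$ and $g=g(\bar\mu)+(z-\bar\mu)g^\flat$. By the Chinese remainder theorem,
\[
\pi_0=(f(\mu),g(\bar\mu)),\qquad \pi_i=(f^\flat\bmod\chi_{A_i},\ g^\flat\bmod\bar\chi_{A_i})\quad(i=1,2)
\]
form a system of linear coordinates on $\C^{2d}$. Put $m=f(\mu)+g(\bar\mu)$ and
\[
S_i=a_i^\dagger g^\flat(A_i^\dagger)\,M_{A_i}^{-1}f^\flat(A_i)a_i .
\]
Taking Schur complements gives
\begin{equation}\label{eq:schur}
P_A=P_{A_1}P_{A_2}(m-S_1-S_2),\qquad P_{\hat A_i}=P_{A_i}(m-S_i).
\end{equation}
The quantities $M_{A_i}$, $M_{\hat A_i}$ and $S_i$ depend only on $\pi_0$ and $\pi_i$. If $m\ne0$ and $\pi_i=(\eta,\eta)$ for a small scalar $\eta$, then
\begin{equation}\label{eq:small}
M_{A_i}=mI+O(\eta),\qquad S_i=\eta^2\|a_i\|^2/m+O(\eta^3).
\end{equation}

The next lemma shows that a hinge distinguishes $A$ from $A^\top$ at every eigenvalue.

\begin{lemma}\label{lem:asym}
If $A$ is irreducible and has a hinge, then $P_{A'_\lambda}\ne P_{A''_\lambda}$ for every $\lambda\in\sigma(A)$.
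\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
After transposing if necessary, $A$ has the form \eqref{eq:hinge}. Number the blocks so that $\lambda\notin\sigma(A_2)$. Write $r=r_\lambda$ and $\ell=\ell_\lambda$, and suppose that $P_{A'_\lambda}=P_{A''_\lambda}$.

\begin{itemize}
\item[(1)] \textbf{The case $\lambda=\mu$.} Let $e$ be a polynomial such that $e(A)$ is the spectral projection onto $\cM_2$. Then $e(A)=\Pi+b\ell^\dagger$, where $\Pi$ is the orthogonal projection onto $\cM_2$ and $b\in\cM_2$. Irreducibility gives $b\ne0$. Since $e(A'_\lambda)$ is an orthogonal projection, so is $e(A''_\lambda)$. Hence
\[
e(A)-e(A)^\dagger=b\ell^\dagger-\ell b^\dagger
\]
has zero compression to $r^\perp$. The projections of $b$ and $\ell$ to $r^\perp$ are thus linearly dependent, which means that $r\in\operatorname{span}(b,\ell)\subset\cM_1^\perp$. As $r\notin\cM_2$, we get $\cM_1^\perp=\cM_2+\C r$. This space is invariant, so $\cM_1$ reduces $A$, a contradiction.

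\item[(2)] \textbf{The case $\lambda\ne\mu$.} Now $r\in\cM_1$ and $\ell\perp\cM_2$. Thus $r$ and $\ell$ are right and left eigenvectors of $C=\hat A_1$, and $h^\dagger r=0$. The compression of $M_A^{-1}$ to $\cM_2^\perp$ is $(M_C-S_2hh^\dagger)^{-1}$. By \eqref{eq:cramer},
\[
r^\dagger(M_C-S_2hh^\dagger)^{-1}r=\ell^\dagger(M_C-S_2hh^\dagger)^{-1}\ell .
\]
Fix $\pi_0,\pi_1$ so that $M_C$ is Hermitian and close to $I$, and take $\pi_2=(\eta,\eta)$. By \eqref{eq:small}, the terms of order $\eta^2$ give
\begin{equation}\label{eq:moduli}
|h^\dagger M_C^{-1}r|=|h^\dagger M_C^{-1}\ell| .
\end{equation}
Let $\Phi=\phi(C)$ for a polynomial $\phi$, and let $\tau$ be small and real. Use the Hermitian point given by $f(C)=(I-\tau\Phi)^{-1}-\frac12I$. Direct multiplication gives $(I-\tau\Phi^\dagger)M_C(I-\tau\Phi)=I-\tau^2\Phi^\dagger\Phi$, so
\[
M_C^{-1}=(I-\tau\Phi)\,W\,(I-\tau\Phi^\dagger),\qquad W=(I-\tau^2\Phi^\dagger\Phi)^{-1}.
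\]
Also $(I-\tau\Phi^\dagger)r=W^{-1}r-\tau(1-\tau\phi(\lambda))\Phi^\dagger r$. Using the eigenvector equations and $h^\dagger r=0$, we find
\begin{align*}
h^\dagger M_C^{-1}\ell&=(1-\tau\phi(\mu))\big(1-\tau\overline{\phi(\lambda)}\big)\,h^\dagger W\ell,\\
h^\dagger M_C^{-1}r&=-\tau(1-\tau\phi(\mu))(1-\tau\phi(\lambda))\,h^\dagger W\Phi^\dagger r .
\end{align*}
The matrix $W$ is a power series in $\tau^2$. Unless they vanish identically, the first expression has a zero of even order at $\tau=0$ and the second a zero of odd order. By \eqref{eq:moduli}, both vanish identically. As $\tau\Phi$ ranges over a neighborhood of $0$ in $\C[C]$, the matrix $f(C)$ ranges over a neighborhood of $\frac12I$. Hence $h^\dagger\adj(M_C)r\equiv0$, which contradicts Lemma~\ref{lem:irred} for $C$.\qedhere
\end{itemize}
\end{proof}

\subsection{The induction}

\begin{lemma}\label{lem:induction}
Let $A$ be irreducible of size $d\geq1$, and let $P_A=P_B$. Then:
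\begin{itemize}
\item[(a)] $B\cong A$ or $B\cong A^\top$;
\item[(b)] if $d\ge2$ and $P_{A'_\lambda}=P_{B'_\lambda}$ for some eigenvalue $\lambda$, then $B\cong A$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:induction}]
We use induction on $d$, the case $d=1$ being trivial.

Suppose first that $A$ has no hinge. Then (b) is Lemma~\ref{lem:nohinge}. For (a), fix an eigenvalue $\lambda$. By Lemma~\ref{lem:irred}, $P_{A'_\lambda}$ is irreducible. By Lemma~\ref{lem:corner}, it divides $P_{B'_\lambda}$ or $P_{B''_\lambda}$, and so equals one of them. After transposing $B$ if necessary, Lemma~\ref{lem:nohinge} applies.

Suppose next that $A$ has a hinge $\mu$. It suffices to prove (a). Indeed, under the hypothesis of (b), the relation $B\cong A^\top$ would give $P_{A'_\lambda}=P_{A''_\lambda}$, contrary to Lemma~\ref{lem:asym}.

In proving (a), we may transpose either matrix. Assume that $A$ has the form \eqref{eq:hinge}, with $A_2$ irreducible. The irreducible polynomial $P_{A_2}$ divides $P_{B'_\mu}P_{B''_\mu}$, and we may assume that it divides $P_{B'_\mu}$. By Lemma~\ref{lem:irred}, the irreducible factors of $P_{B'_\mu}$ are the polynomials of the irreducible summands of $B'_\mu$. So $B$ also has the form \eqref{eq:hinge}, with blocks $B_1,B_2$ such that $P_{B_2}=P_{A_2}$. In particular $\chi_{B_i}=\chi_{A_i}$, and the coordinates $\pi_0,\pi_1,\pi_2$ serve both matrices. Let $\tilde S_i$ be the analog of $S_i$ for $B$. By \eqref{eq:schur},
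\[
P_{A_1}(m-S_1-S_2)=P_{B_1}(m-\tilde S_1-\tilde S_2).
\]
At $\pi_1=0$ we have $P_{A_1}=P_{B_1}=m^{\dim\cM_1}$ and $S_1=\tilde S_1=0$. Hence $S_2=\tilde S_2$, and
\[
P_{\hat A_1}-P_{\hat B_1}=(P_{A_1}-P_{B_1})\,S_2 .
\]
Both differences are independent of $\pi_2$, whereas $S_2$ is not, by \eqref{eq:small}. Both differences therefore vanish. We have shown that
\[
P_{\hat A_i}=P_{\hat B_i},\qquad P_{A_i}=P_{B_i}\qquad(i=1,2).
\]
Now $\hat A_i$ is irreducible, its size lies between $2$ and $d-1$, and $(\hat A_i)'_\mu=A_i$. Part (b) of the induction hypothesis gives a unitary matrix that carries $\hat A_i$ to $\hat B_i$. It preserves the left eigenspace for $\mu$, which is the last coordinate axis. After multiplication by a phase it has the form $U_i\oplus1$. Then $U_1\oplus U_2\oplus1$ carries $A$ to $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:law}, (1) and (2) are equivalent, and (3) clearly implies (2). Assume (2), and write $A\cong A_1\oplus\dots\oplus A_k$ with irreducible summands. The orthogonal projections onto them are polynomials $e_j(A)$. The matrices $e_j(B)$ are then orthogonal projections of the same ranks, which commute with $B$ and sum to $I$. They give a decomposition $B\cong B_1\oplus\dots\oplus B_k$. Applying (2) to the products $fe_j$ shows that $f(A_j)$ and $f(B_j)$ have the same singular values, so $P_{A_j}=P_{B_j}$. By Lemma~\ref{lem:induction}, $B_j\cong A_j$ or $B_j\cong A_j^\top$. Collecting the summands of each kind gives (3).
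\end{proof}

\section{Application to Toeplitz and derogatory matrices}\label{sec:app}

\subsection{Normal and Toeplitz matrices}

The sampling law determines a normal matrix up to unitary similarity. Indeed, it determines the eigenvalues and the Frobenius norm, and normality is equivalent to $\|A\|_F^2=\sum_j|\lambda_j|^2$.

The same conclusion holds for every nonderogatory matrix with $A\cong A^\top$. A unitary similarity preserves spectral subspaces, so each summand of such a matrix is unitarily similar to its own transpose, and Theorem~\ref{thm:main} applies. Reversing the coordinates transposes any Toeplitz matrix. Hence \emph{the sampling law at one level determines every nonderogatory Toeplitz matrix up to unitary similarity, among all matrices of its size}. For the upper triangular ones, which include the Jordan block, this also follows from Theorem~\ref{thm:law} and \citet[Theorem 2.1]{FGS}.

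\subsection{Derogatory matrices}

\begin{theorem}[Sharpness of the Nonderogatory Hypothesis]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(1)] If $d\le4$, the equivalences of Theorem~\ref{thm:main} hold for every matrix $A$.
\item[(2)] There are irreducible $5\times5$ matrices $A,B$, with eigenvalues $1,2,3,0,0$, that have the same sampling law although $B\not\cong A$ and $B\not\cong A^\top$.
\item[(3)] There is a continuum of irreducible $7\times7$ matrices with the same sampling law, no two of which are related by unitary similarity or by unitary similarity and transposition.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (1) is proved in Appendix~\ref{app:small}. For (2) and (3), let $W_j\in\C^{d_j\times k}$, $1\le j\le s$, have full row rank, and put
\begin{equation}\label{eq:star}
A=\begin{pmatrix}1\cdot I_{d_1}&&&W_1\\&\ddots&&\vdots\\&&s\cdot I_{d_s}&W_s\\&&&0_k\end{pmatrix},\qquad H_j=W_j^\dagger W_j .
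\end{equation}
With $m_j=f(j)+g(j)$, a Schur complement gives
\[
P_A=\prod_{j=1}^sm_j^{d_j}\cdot\det\Big(m_0I-\sum_{j=1}^s\tau_jH_j\Big),\qquad\tau_j=\frac{(f(j)-f(0))(g(j)-g(0))}{j^2m_j}.
\]
Thus, for fixed block sizes, the sampling law depends only on the polynomial $\det(mI-\sum_j\tau_jH_j)$.

The first $s$ coordinate blocks are the eigenspaces of $A$ for $1,\dots,s$. Consequently a unitary similarity between two matrices of the form \eqref{eq:star} is block diagonal, and it induces a simultaneous unitary similarity of the tuples $(H_j)$. Likewise, an orthogonal projection that commutes with $A$ has diagonal blocks $\Pi_1,\dots,\Pi_s,\Pi_0$ and no others, with $\Pi_jW_j=W_j\Pi_0$. Then $\Pi_0$ commutes with every $H_j$. So $A$ is irreducible if only scalars commute with all the $H_j$.

The eigenspace of $A^\dagger$ for $j$ consists of the vectors with $y$ in block $j$, $W_j^\dagger y/j$ in the last block, and zeros elsewhere. If $H_1H_2\ne0$, the eigenspaces of $A^\top$ for $1$ and $2$ are therefore not orthogonal. In that case $A^\top$ is not unitarily similar to any matrix of the form \eqref{eq:star}.

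For (2), take $W_1=(1,0)$, $W_2=(1,1)$, $W_3=(1,i)$, and let $B=\bar A$. Only scalars commute with both $H_1$ and $H_2$, and $H_1H_2\ne0$. Passing to $B$ transposes every $H_j$, which preserves the determinant above. However, it changes $\tr(H_1H_2H_3)$ from $1-i$ to $1+i$.

For (3), let $0<\theta<\pi/4$ and put
\[
R=\begin{pmatrix}0&\cos\theta&0\\0&0&\sin\theta\\0&0&0\end{pmatrix},\qquad H_1=I+R+R^\dagger,\qquad H_2=I+i(R-R^\dagger).
\]
With $\nu=m-\tau_1-\tau_2$, we have $\det(mI-\tau_1H_1-\tau_2H_2)=\nu(\nu^2-\tau_1^2-\tau_2^2)$ for every $\theta$. Each $H_j$ has eigenvalues $0,1,2$. Hence $H_j=W_j^\dagger W_j$ with $W_j\in\C^{2\times3}$ of full row rank, and $H_1H_2\ne0$. The pair $(H_1,H_2)$ determines $R$, which is irreducible and has norm $\cos\theta$. The resulting $7\times7$ matrices are thus irreducible and pairwise inequivalent.
\end{proof}

\section{Conclusion and future work}\label{sec:end}

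Rank-1 sampling is usually regarded as an approximation to pseudospectra, but its exact distribution contains more information than they do. The scatter plots carry precisely the singular values of the shifts $zI-A$. The joint law within one sample carries precisely the singular values of all polynomials of $A$. For a nonderogatory matrix, it leaves only unitary similarity and the transposition of summands undetermined.

Three questions remain open here. First, our results concern exact distributions, and we give no bound on the number of samples needed for stable recovery. Second, we do not know whether the finitely many exceptional levels allowed by Theorem~\ref{thm:scatter}(1) occur for any derogatory pair. Third, the characteristic polynomial is no longer linear in the perturbation for the higher-rank sampling discussed by \citet{GS}. It would be interesting to know whether such sampling determines every matrix up to unitary similarity and transposition of the whole matrix.

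\appendix
\section{Proof of Theorem~\ref{thm:sharp}(1)}\label{app:small}

Let $d\le4$, and suppose that $f(A)$ and $f(B)$ have the same singular values for every $f$. Their ranks then agree, so $A$ and $B$ are similar. Scalar matrices are trivial, and Theorem~\ref{thm:main} covers nonderogatory ones. Two matrices with the same quadratic minimal polynomial are unitarily similar when they have the same eigenvalues and singular values \citep{GI}. The remaining case is $d=4$ with a cubic minimal polynomial. After a common shift, both matrices then have rank two.

\subsection*{Step 1: Reduction to $2\times2$ data}

Write $A=XY^\dagger$ with $X,Y\in\C^{4\times2}$, and put
\[
Z=Y^\dagger X,\qquad K=X^\dagger X,\qquad L=Y^\dagger Y .
\]
The matrices $K,L$ are positive definite. The matrix $Z$ represents $A$ on its range, and it is not scalar because the minimal polynomial is cubic. We choose the factorizations of $A$ and $B$ to give the same $Z$, in Jordan form. We may still replace $(K,L)$ by $(R^\dagger KR,\ R^{-1}L(R^{-1})^\dagger)$ for any invertible $R$ that commutes with $Z$.

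The triple $(Z,K,L)$ determines the trace of every word in $A$ and $A^\dagger$. These traces determine $A$ up to unitary similarity \citep{Specht}. The transpose $A^\top$ corresponds to $(Z^\top,L^\top,K^\top)$. Since $Af(A)=Xf(Z)Y^\dagger$, the hypothesis fixes the eigenvalues of $f(Z)Lf(Z)^\dagger K$. By polarization, the numbers
\begin{equation}\label{eq:data}
\det(LK),\qquad\tr\big(f(Z)L\,g(Z)^\dagger K\big)
\end{equation}
are the same for $A$ and $B$, for all $f$ and $g$.

\subsection*{Step 2: $Z$ is diagonal}

Normalize so that $K_{jj}=L_{jj}=k_j$. Then \eqref{eq:data} determines $k_1$, $k_2$, $K_{21}L_{12}$ and $(k_1k_2-|K_{21}|^2)(k_1k_2-|L_{12}|^2)$. It thus determines the unordered pair $\{|K_{21}|,|L_{12}|\}$. Transposition exchanges $K_{21}$ and $L_{12}$, and a diagonal unitary $R$ multiplies them by opposite phases. Hence $B\cong A$ or $B\cong A^\top$.

\subsection*{Step 3: $Z$ is a Jordan block}

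The numbers $\kappa=\det K/K_{11}^2$ and $\kappa'=\det L/L_{22}^2$ do not depend on $R$. Transposition, followed by the reversal of coordinates that restores $Z$, exchanges them. Normalize so that $K=\operatorname{diag}(1,\kappa)$. Then \eqref{eq:data} determines $L_{22}$, $L_{21}$, and
\[
\tr(LK)=(\kappa+\kappa')L_{22}+|L_{21}|^2/L_{22},\qquad\det(LK)=\kappa\kappa'L_{22}^2 .
\]
It therefore determines the unordered pair $\{\kappa,\kappa'\}$. After transposing $B$ if necessary, the ordered pairs agree, and so do $K$ and $L$. Again $B\cong A$ or $B\cong A^\top$. \qed

\end{document}
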